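# The Annotation Budget for Off-Policy Evaluation without Coverage or Known Source Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual annotations are meant to inform off-policy evaluation (OPE) about actions that the log does not contain. Yet the estimators used with biased annotation sources need the log to cover those actions, and allocation rules take the biases as input. We remove both requirements. We assume instead that pairs rated alike by all $K$ sources have similar rewards, and that the ratings given to target actions also occur among logged actions. For every fixed $K\ge2$, we determine the minimax budget for mean squared error (MSE) $\delta^2$, up to logarithms and uniformly over all source costs and noise levels. With unit costs and noise, it is $\tilde\Theta(\delta^{-\max\{4,K\}})$. Any procedure that fixes a pair's annotation counts before seeing that pair's annotations needs $\tilde\Theta(\delta^{-K-2})$, even if it learns about the sources online. A budget of order $\delta^{-4}$ remains necessary when one unidentified source is exactly unbiased.

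## 1 Introduction

OPE uses records generated by a behavior policy to predict how a target policy would perform. The difficult case is a target policy that takes actions the behavior policy almost never took, such as a new treatment. Importance weighting then has nothing to reweight.

Counterfactual annotation addresses this case by asking experts or language models what an untaken action would have yielded [1, 2]. Xiang, Eshragh, Li and Wang [3] pose the resulting purchasing problem. They divide a budget among sources that differ in cost, bias and noise, and observe that the biases of different sources can cancel.

Two features of that formulation leave the motivating case open. First, its estimator requires common support, and its MSE contains an importance-weighted term that no annotation reduces. Second, its allocation is computed from each source's bias at each context-action pair. Estimating these biases takes factual rewards at the very pairs that lack them. This raises a basic question: *what does it cost to evaluate an uncovered policy from sources whose biases are unknown?*

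We answer this question when the biases cancel under some unknown Lipschitz rule. The rule must be learned on logged actions, from noisy annotations paid for out of the same budget. There are three contributions.

**(I) Optimal budget.** We give matching upper and lower bounds, up to logarithms, over all acquisition policies and estimators. The answer is an explicit function of the sorted prices of the binary digits of the sources' mean ratings.

**(II) Limits of one-shot allocation.** We also determine the optimal budget when each pair receives a single order of annotations. It can be larger by a factor of order $\delta^{-2}$ with identical sources, and by more with unequal costs.

**(III) Sequential algorithm.** We attain the optimum by matching target pairs to logged pairs. The algorithm buys digits in increasing order of price and drops a candidate at its first mismatch. It uses neither propensities nor bias estimates.

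## 2 Related Work

Tang and Wiens [1] introduce counterfactual annotations for OPE, and CANDOR [2] obtains robustness to annotation bias under common support. Xiang et al. [3] optimize the variance of the CANDOR estimator for given source profiles. MultiPPI [4] allocates a budget across correlated predictors and is minimax optimal among fixed designs when their covariance is known. The bias corrections in [2–4] rely on outcomes that cover the target population. No such outcomes are assumed here.

Our identifying assumptions follow the surrogate-index approach [5] and OPE with action embeddings or side information [6, 7]. The estimator builds on matching, whose bias with $K$ exactly observed covariates is of order $N^{-1/K}$ [8]. These works take the matching variables as observed. Here they are latent means, and the subject is the cost of measuring them.

Budgeted replication has been studied for mixtures of coins [9], functionals of arm means [10], distributions of means [11] and nested expectations [12]. Adaptivity gives polynomial gains for some functionals in [10] and no gain in order in [11]. Those problems concern a single population, whereas ours requires linking two populations through several sources with different prices. We borrow multilevel Monte Carlo [13], successive elimination [14], and moment-matching lower bounds [15, 16], which have been applied to discrete confounders in [17]. The new steps are the price-ordered block search and a matching lower bound on the cost of finding nearby pairs.

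## 3 Problem Formulation

Consider a contextual bandit with finite context and action spaces of arbitrary size. The log has $N$ independent records $(s_i,a_i,r_i)$, with $s_i\sim d_0$ and $a_i\sim\pi_b(\cdot\mid s_i)$. At a pair $x=(s,a)$, the reward has mean $\mu(x)\in[0,1]$ and variance at most $\sigma_0^2\le1$. The estimand is
$$v=\sum_{s,a}d_0(s)\pi_e(a\mid s)\mu(s,a).$$

There are $K\ge2$ sources. Any action at any logged context may be annotated repeatedly. An annotation of $x$ by source $k$ costs $c_k>0$. It is an independent sub-Gaussian draw with variance proxy $\sigma_k^2\ge0$ and mean
$$\theta_k(x)=\mu(x)+\varepsilon_k(x)\in[0,1].$$
The biases $\varepsilon_k(x)$ are unknown and need not be small. We call $\theta(x)\in[0,1]^K$ the *opinion vector*. Let $P_b$ and $P_e$ be its laws under $d_0\times\pi_b$ and $d_0\times\pi_e$.

Fix $L\ge1$, $C\ge8$, an accuracy $\delta$, and a tolerance $0\le\zeta\le\delta/(128L)$.

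**Assumption 1 (Joint sufficiency).** For all pairs, $|\mu(x)-\mu(x')|\le L(\|\theta(x)-\theta(x')\|_\infty+\zeta)$.

**Assumption 2 (Overlap of opinions).** For every closed axis-parallel cube $Q$, $P_e(Q)\le CP_b(Q^\zeta)$, where $Q^\zeta$ is the closed $\zeta$-neighborhood of $Q$ in the sup norm.

Assumption 1 holds in each of the following cases, and the procedure need not know which applies:

- some source is unbiased;
- some fixed mixture of sources cancels the biases;
- at each pair a majority of sources is unbiased, with the majority varying across pairs;
- some source reports an increasing distortion of $\mu$ with slope at least $1/L$.

Assumption 2 can hold even if the two policies never take the same action. If either assumption is simply dropped, the target rewards can be changed without changing anything observable.

A procedure knows $\pi_e$, $L$, $C$, the costs and the noise bounds. It must stay within its budget $\kappa$ on every run.

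- A *sequential* procedure chooses each annotation using everything seen so far.
- A *one-shot* procedure fixes the counts $(n_1(x),\dots,n_K(x))$ before seeing any annotation of $x$. The counts may depend on the log and on all annotations already obtained for other pairs.

The one-shot class includes fixed allocations, pilots run on other pairs, and online learning of source quality across pairs. Let $\kappa_{\rm seq}$ and $\kappa_{\rm one}$ be the infimal budgets with which the two classes achieve MSE at most $\delta^2$ on every instance satisfying the assumptions.

## 4 Bit Prices and the Optimal Budget

Measuring $\theta_k(x)$ to accuracy $2^{-b}$ costs about
$$w(k,b)=c_k\max\{1,\sigma_k^24^b\},\qquad b\ge1.$$
We call $(k,b)$ a *bit*, $b$ its *depth*, and $w(k,b)$ its *price*. Rank the bits by price, breaking ties first in favor of larger $b$ and then by $k$. List the prices of the bits of depth at most $j$ as
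$$w^{(j)}_1\ge w^{(j)}_2\ge\dots\ge w^{(j)}_{Kj}.$$
With $\bar w=\max_kw(k,1)$, define
$$\Gamma_j=\max\Big\{4^j\bar w,\quad 4^j\sigma_0^2w_1^{(j)},\quad \max_{1\le i\le Kj}2^iw_i^{(j)}\Big\}.\tag{1}$$

**Theorem 1 (Optimal annotation budgets).** Fix $K\ge2$, $L\ge1$, $C\ge8$ and $A>K$. There is a constant $A_0$ such that, for all sufficiently small $\delta$ and all $N$ with $\delta^{-K}\log^{A_0}(1/\delta)\le N\le\delta^{-A}$,
$$\kappa_{\rm seq}=\tilde\Theta(\Gamma_\ell),\qquad\kappa_{\rm one}=\tilde\Theta\big(2^{K\ell}w_1^{(\ell)}\big),\qquad \ell=\lceil\log_2(1/\delta)\rceil .$$
The one-shot budget is attained by an allocation fixed in advance. The lower bounds hold for Gaussian annotations, $\zeta=0$, and known $d_0$ and $\pi_b$ with common support.

Throughout, tildes hide powers of $\log(1/\delta)$. All constants and powers depend only on $K,L,C,A$. In particular, they do not depend on the costs, the noise levels, or the numbers of contexts and actions.

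The three terms in (1) pay for sampling the target population, averaging out reward noise, and searching for matches. To read the third term, suppose all but the $i$ most expensive bits have been checked. About one in $2^i$ surviving candidates is then a match, and checking the next bit costs $w_i^{(\ell)}$ per candidate. A one-shot procedure pays the highest price on all $2^{K\ell}$ candidates.

Appendices B and C prove the upper and lower bounds. Appendix C also shows that the lower limit on $N$ is necessary up to logarithms, in line with the classical matching rate [8].

## 5 Annotation Value: Source Costs, Unknown Biases, and Regimes

### 5.1 Closed Forms

The maximum in (1) can be evaluated explicitly for noisy and for deterministic sources.

**Corollary 1 (Dependence on source costs).** Assume the conditions of Theorem 1.

(a) Suppose $\sigma_k\ge1$ for $k=1,\dots,K$. Put $\tau_k=c_k\sigma_k^2$ and order the sources so that $\tau_1\ge\dots\ge\tau_K$. Then
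$$\kappa_{\rm seq}=\tilde\Theta\Big(\frac{\tau_1}{\delta^2}+\frac{\sigma_0^2\tau_1}{\delta^4}+\sum_{k=3}^K\frac{\sqrt{\tau_{k-1}\tau_k}}{\delta^k}\Big),\qquad\kappa_{\rm one}=\tilde\Theta\Big(\frac{\tau_1}{\delta^{K+2}}\Big).$$

(b) Suppose $\sigma_1=\dots=\sigma_K=0$ and $c_1\ge\dots\ge c_K$. Then
$$\kappa_{\rm seq}=\tilde\Theta\Big(\frac{c_1}{\delta^2}+\sum_{k=3}^K\frac{c_k}{\delta^k}\Big),\qquad\kappa_{\rm one}=\tilde\Theta\Big(\frac{c_1}{\delta^K}\Big).$$

Under sequential acquisition, the cheap sources carry the search. The price of the most expensive source multiplies at most $\delta^{-4}$, however many sources there are. Under one-shot acquisition, its exponent grows with every added source. Appendix A gives the proof.

### 5.2 The Cost of Not Knowing the Biases

Known biases could be subtracted, so a budget of $O(\min_kc_k(1+\sigma_k^2)\delta^{-2})$ would suffice. Even mild uncertainty about them doubles this exponent when rewards and annotations are noisy.

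**Proposition 1 (Unidentified source or mixture).**

(a) Let $\sigma_0\ge24\delta$. Even under the promise that one source is unbiased at every pair, MSE $\delta^2$ requires $\kappa=\Omega(\sigma_0^2\delta^{-4}\max_kc_k\sigma_k^2)$, for every $N$.

(b) Suppose $\zeta=0$ and $\mu=\alpha^\top\theta$ for an unknown probability vector $\alpha$. A fixed allocation achieves MSE $\delta^2$ with $n=O(C^2\delta^{-4}\log(K/\delta))$ records and budget $O(n\sum_kc_k(1+\sigma_k^2))$. These two constants are absolute.

Appendices C.2 and D give the proofs. Table 1 collects the regimes. With at most four sources, an arbitrary Lipschitz cancellation rule costs no more, up to logarithms, than an unidentified perfect source. With three or four sources, achieving this requires revisiting pairs.

**Table 1.** Budgets for unit costs, unit noise levels and a sufficiently long log.

| Knowledge of the biases | Sequential | One-shot |
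|---|---|---|
| Known at every pair | $O(\delta^{-2})$ | $O(\delta^{-2})$ |
| Some source or mixture is unbiased | $\tilde\Theta(\delta^{-4})$ | $\tilde\Theta(\delta^{-4})$ |
| Assumption 1 only | $\tilde\Theta(\delta^{-\max\{4,K\}})$ | $\tilde\Theta(\delta^{-K-2})$ |
| Assumption 1 only, with $\sigma_0=0$ | $\tilde\Theta(\delta^{-K})$ | $\tilde\Theta(\delta^{-K-2})$ |

## 6 Sequential Multi-Source Allocation

With noisy rewards, many matches are needed, and a separate search for each would be too expensive. The algorithm therefore shares each search among a cluster of target pairs. It also uses few clusters at high precision.

### 6.1 Readings, Labels, and Blocks

Let $J=\lceil\log_2(64L/\delta)\rceil$, so that $\zeta\le2^{-J}\le\delta/(64L)$. Put $C'=11^K\lceil C\rceil$, and let $\Lambda$ be a large multiple of $\log(1/\delta)$.

**Items.** Each item consumes a fresh record. A *logged item* is the pair $(s_i,a_i)$ with its reward. A *target item* is a pair $(s_i,a)$ with $a\sim\pi_e(\cdot\mid s_i)$.

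**Readings.** The reading $y(k,b)$ of an item is the average of $\lceil\Lambda\max\{1,\sigma_k^24^b\}\rceil$ fresh annotations from source $k$, clipped to $[0,1]$. It costs at most $2\Lambda w(k,b)$.

**Labels.** The depth-$j$ label of a target item is the vector $z\in\{0,\dots,2^j-1\}^K$ with
$$z_k=\min\{\lfloor2^jy(k,j)\rfloor,\,2^j-1\}.$$
For a logged item, we add an independent uniform offset from $\{-5,\dots,5\}^K$ and clip to the same grid.

**Blocks.** Let $j_0$ be the largest integer at most $J$ with $\sigma_0\le2^{-j_0}$. Put $u_j=(j-j_0)_+$ and $m_j=4^{u_j}$. For $1\le j\le J$,
$$\sigma_0^24^j\le m_j\le\max\{1,4\sigma_0^24^j\}.\tag{2}$$
Let $F_j$ consist of the $2u_j$ highest-ranked bits with $j_0<b\le j$. It contains the deepest $f_k$ bits of source $k$, where $f_k\le u_j$ and $\sum_kf_k=2u_j$.

A depth-$j$ *block* is the set of labels sharing a value of $(\lfloor z_k/2^{f_k}\rfloor)_k$. There are $2^{Kj}/m_j$ blocks. The *class* of a target item at level $j$ is the pair formed by its blocks at depths $j$ and $j-1$. At level 1 it is the depth-1 block alone.

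### 6.2 The Price-Ordered Sieve

For a depth-$j$ block $B$, let $I_k$ be the interval spanned by $\{2^{-j}z_k:z\in B\}$. To test an item against $B$, buy its readings of depth at most $j$ from the lowest-ranked bit to the highest. Reject as soon as some $y(k,b)$ is farther than $8\cdot2^{-b}$ from $I_k$. If the item survives, accept it exactly when its label lies in $B$. To *sample from $B$*, test fresh items until one is accepted.

### 6.3 Clustered Multilevel Matching

A *pool* for a depth-$j$ block $B$ consists of $n_j=4C'(J+1)^2m_j$ logged items sampled from $B$. For $z\in B$, let $Q_g(z)$ be the set of labels in $B$ that agree with $z$ after the last $g$ binary digits of every coordinate are removed. Note that $Q_{u_j}(z)=B$.

Let $h(z)$ be the least $g\ge0$ for which $Q_g(z)$ contains a pool label. For a target item $X$ with label $z$, let $\hat\mu_j(X)$ be the average reward of the pool items in $Q_{h(z)}(z)$. Set $\hat\mu_0=0$.

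A *level-$j$ correction* is generated as follows.

1. Draw a target item and buy the readings that determine its class $\mathcal C=(B,B')$.
2. Sample $m_j$ new target items $X_1,\dots,X_{m_j}$ of class $\mathcal C$, by sieving for $B$ and then checking $B'$.
3. Build a pool for $B$ and, if $j\ge2$, a pool for $B'$.
4. Return $Y_j=m_j^{-1}\sum_{t=1}^{m_j}\big(\hat\mu_j(X_t)-\hat\mu_{j-1}(X_t)\big)$.

One run averages $A_1J4^{J-j}$ independent corrections at each level $j\le J$ and adds these averages, where $A_1$ is a large integer constant. A run is aborted before it exceeds the cost and record caps of Appendix B.4. The final estimate is the median of $O(\log(1/\delta))$ runs, clipped to $[0,1]$.

**Proposition 2 (Guarantee).** This procedure has MSE at most $\delta^2$, spends $\tilde O(\Gamma_\ell)$, and uses $\tilde O(\delta^{-K})$ records.

## 7 Conclusion

Under joint sufficiency and overlap of opinions, sources with unknown biases can stand in for coverage. Theorem 1 determines the required budget for all costs and noise levels. It also shows that choosing annotation counts once per pair can lose a polynomial factor, however well the counts are optimized.

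**Limitations and future work.** Assumption 1 cannot be verified on uncovered actions. The bounds are worst-case over large context spaces, and the search lower bound concerns the whole Lipschitz class, not each special case. The hidden factors grow exponentially with $K$, and we make no claim about practical performance. Adapting to low-dimensional opinion vectors and treating sequential decision problems remain open.

## Appendix A. Properties of the Bit Prices

Among the bits of depth at most $j$, the top $i$ consist of the deepest $e_k$ bits of each source $k$, with $\sum_ke_k=i$. We keep this notation throughout. If $e_k\ge1$, then
$$w_i^{(j)}\le w(k,j-e_k+1)\le4^{j-e_k}\bar w.\tag{3}$$

**Lemma 1 (Growth).** $4\Gamma_j\le\Gamma_{j+1}\le2^{K+2}\Gamma_j$.

*Proof.* The first two terms of (1) grow by factors between 4 and 16. Consider $2^iw_i^{(j)}$. If the top $i$ bits come from one source, (3) bounds it by $4^j\bar w$. Otherwise at least two of the new bits cost at least $w_i^{(j)}$, so $w^{(j+1)}_{i+2}\ge w_i^{(j)}$. This proves the lower bound. The upper bound follows from $w^{(j+1)}_{i+K}\le w_i^{(j)}$ and $w_1^{(j+1)}\le4w_1^{(j)}$. ∎

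*Proof of Corollary 1.* In (a), $w(k,b)=\tau_k4^b$. If the top $i$ bits come from one source, (3) gives $2^iw_i^{(\ell)}\le4^\ell\bar w$. Suppose they come from exactly $k\ge2$ sources. The two cheapest of these have $\tau$-values at most $\tau_{k-1}$ and $\tau_k$. If they contribute $e$ and $e'$ bits, the geometric mean of their bounds in (3) gives
$$w_i^{(\ell)}\le4\sqrt{\tau_{k-1}\tau_k}\,2^{2\ell-e-e'}.$$
Since $i\le(k-2)\ell+e+e'$, we get $2^iw_i^{(\ell)}\le4\sqrt{\tau_{k-1}\tau_k}\,2^{k\ell}$.

Conversely, at least $k\ell-\log_4(\tau_{k-1}/\tau_k)$ bits cost at least $\tau_{k-1}$. Hence $\max_i2^iw_i^{(\ell)}\ge\sqrt{\tau_{k-1}\tau_k}\,2^{k\ell}$. The term $k=2$ is absorbed by $\tau_1\delta^{-2}$.

In (b), $\max_i2^iw_i^{(\ell)}=\max_kc_k2^{k\ell}$. ∎

## Appendix B. Analysis of the Sequential Algorithm

Until B.4 we analyze an idealized run. It has unlimited records and budget, and each reading $y(k,b)$ is projected onto $[\theta_k-2^{-b},\theta_k+2^{-b}]$. We attach all readings and offsets to each item in advance. Items of each kind are then i.i.d., and a reward is independent of the readings and offsets given its pair.

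### B.1 Labels and Classes

Depth-$j$ labels satisfy
$$\|z-2^j\theta\|_\infty\le2\quad\text{(target items)},\qquad\|z-2^j\theta\|_\infty\le7\quad\text{(logged items)}.\tag{4}$$
The sieve therefore never rejects an item whose label lies in $B$. Accepted items have exactly the conditional law given that event. Let $q_j$ and $p_j$ be the label laws of target and logged items.

**Lemma 2 (Overlap of labels).** For every $z$, $q_j(z)\le C'p_j(z)$. Moreover, each block of depth $j$ or $j-1$ belongs to $O(1)$ level-$j$ classes of positive probability.

*Proof.* By (4), Assumption 2 and $\zeta\le2^{-j}$,
$$q_j(z)\le P_e(\|2^j\theta-z\|_\infty\le2)\le CP_b(\|2^j\theta-z\|_\infty\le3).$$
Before its offset is added, a logged item in the last event has a label within 5 of $z$. It therefore receives label $z$ with probability at least $11^{-K}$.

For the second claim, remove the depth-$j$ bits from $F_j$. The result and $F_{j-1}$ are top segments of the same ranked set, and their sizes differ by at most $K$. Each $f_k$ thus changes by at most $K+1$ between the two depths. In opinion space, the two block grids then have side lengths that agree up to a constant factor and are at least $2^{-j}$. By (4), two blocks forming a class lie within $6\cdot2^{-j}$ of each other. Each block has only $O(1)$ such neighbors. ∎

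### B.2 Cost of the Sieve

**Lemma 3 (Total testing cost).** Let $T(X,B)$ be the cost of testing item $X$ against the depth-$j$ block $B$. For every $X$,
$$\sum_BT(X,B)=\tilde O(\Gamma_j/m_j).$$

*Proof.* Let $U$ be the set of the top $i$ bits. The $i$-th highest reading is bought only if all readings outside $U$ have passed.

If $e_k<j$, then $y(k,j-e_k)$ has passed, so $I_k$ meets a fixed interval of length $16\cdot2^{e_k-j}$. At most $18\cdot2^{(e_k-f_k)_+}$ choices of $I_k$ do so. The same bound holds if $e_k=j$, since there are only $2^{j-f_k}$ choices in total. This reading is therefore bought for at most $18^K2^{|U\cup F_j|}/m_j$ blocks.

There are $Kj$ readings, so it suffices to prove
$$w_i^{(j)}2^{|U\cup F_j|}\le4\Gamma_j.\tag{5}$$
If $F_j\subseteq U$, this follows from the third term of (1). If $U\subseteq F_j$, the left side is at most $w_1^{(j)}m_j$, and (2) applies.

In the remaining case, $U\cap\{b>j_0\}$ and $F_j$ are top segments of the same ranked set, and the first is a proper subset of the second. Some source $k$ has $e_k>u_j$, and all its $u_j$ bits deeper than $j_0$ lie in $U\cap F_j$. Two such sources would fill $F_j$, so $k$ is unique. Hence $|U\cup F_j|=e_k+u_j\le2e_k$. By (3), the left side of (5) is at most $4^j\bar w$. ∎

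### B.3 Matching Error

Let $v_j=\mathbb E\hat\mu_j(X)$, where $X$ is an unconditioned target item and the pool is drawn independently given its block. Put $v_0=0$.

**Lemma 4 (Corrections).** We have $|v_j-v|\le15L2^{-j}$, $\mathbb EY_j=v_j-v_{j-1}$, and $\mathbb EY_j^2=O(4^{-j})$.

*Proof.* The class in step 1 has its natural law. Each $X_t$ is therefore marginally an unconditioned target item, which gives the formula for $\mathbb EY_j$.

Consider a correction at level $j$ or $j+1$. It has $m\ge m_j$ target items and a pool for its depth-$j$ block $B$. We show that
$$E=\frac1m\sum_{t=1}^m\big(\hat\mu_j(X_t)-\mu(X_t)\big)$$
satisfies $|\mathbb EE|\le15L2^{-j}$ and $\mathbb EE^2=O(4^{-j})$. This suffices, because $Y_j$ is a difference of two such averages for $j\ge2$, and $Y_1$ differs from one by at most 1. Write $u=u_j$. Split $E$ into a mean part, in which each pool reward is replaced by its pair's mean, and a centered noise part.

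*Mean part.* By (4) and Assumption 1, each pool item used for a target with $h(z)=h$ has mean reward within
$$L2^{-j}(2^h+9)\le10L2^{h-j}$$
of the target's mean reward.

The sets $Q_g$ partition a block into $2^{\sum_k(f_k-g)_+}$ parts. For $g\le u$, the exponent is at most $2(u-g)$. If two or more summands are positive, this follows from $\sum_kf_k=2u$. Otherwise it follows from $f_k\le u$. By Lemma 2 and $a(1-a)^n\le1/n$,
$$\Pr(h>g)=\sum_B\sum_{Q\subseteq B}q_j(Q)\big(1-p_j(Q\mid B)\big)^{n_j}\le\frac{C'4^{u-g}}{n_j},$$
where $Q$ ranges over these parts. Thus $\mathbb E4^h\le1+4uC'm_j/n_j\le2$. By Jensen's inequality, the mean part has second moment at most $200L^24^{-j}$.

*Noise part.* Let $W(X)$ be the probability vector of weights that $\hat\mu_j(X)$ puts on the pool. Let $\bar W$ be its mean given the class and the pool. Under this conditioning the $W(X_t)$ are i.i.d. with Euclidean norm at most 1. The noise part therefore has second moment at most
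$$\sigma_0^2\big(1/m+\mathbb E\|\bar W\|_2^2\big).$$

Write $n(Q)$ for the number of pool labels in $Q$, and $q$ for probabilities of target items. A pool item with label $z$ has weight at most $\sum_{g=0}^uq(Q_g(z)\mid\mathcal C)/n(Q_g(z))$ in $\bar W$. By Cauchy–Schwarz,
$$\|\bar W\|_2^2\le(u+1)\sum_{g=0}^u\ \sum_{Q:\,n(Q)\ge1}\frac{q(Q\mid\mathcal C)^2}{n(Q)},$$
where the inner sum runs over the parts at height $g$. Since $n(Q)$ is binomial, and by Lemma 2,
$$\mathbb E\Big[\frac{\mathbf 1\{n(Q)\ge1\}}{n(Q)}\,\Big|\,\mathcal C\Big]\le\frac2{n_jp_j(Q\mid B)},\qquad q(Q\mid\mathcal C)\le\frac{C'p_j(B)\,p_j(Q\mid B)}{q(\mathcal C)}.$$
Apply the second bound to one factor of $q(Q\mid\mathcal C)^2$ and sum the other factor over $Q$. This gives
$$\mathbb E\big[\|\bar W\|_2^2\mid\mathcal C\big]\le\frac{2(u+1)^2C'p_j(B)}{n_jq(\mathcal C)}\le\frac{p_j(B)}{m_jq(\mathcal C)}.$$
Each block belongs to $O(1)$ classes, so averaging over $\mathcal C$ gives $O(1/m_j)$. Finally, $\sigma_0^2/m_j\le4^{-j}$ by (2). ∎

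### B.4 Proof of Proposition 2 and the Upper Bounds

By Wald's identity, one accepted item costs, in expectation, the mean testing cost divided by the acceptance probability. By Lemmas 2 and 3, the depth-$j$ pool has expected cost
$$n_j\sum_{B:\,q_j(B)>0}\frac{q_j(B)}{p_j(B)}\,\mathbb E_{\rm logged}T(X,B)=\tilde O(\Gamma_j).$$
The other pool costs $\tilde O(\Gamma_{j-1})$. The target cluster has expected cost
$$m_j\sum_{\mathcal C=(B,B'):\,q(\mathcal C)>0}\mathbb E_{\rm target}T(X,B)=\tilde O(\Gamma_j),$$
and step 1 costs $\tilde O(w_1^{(j)})$. Replacing $T$ by 1 shows that a correction uses $O(J^22^{Kj})$ records in expectation.

Since $J=\ell+O(1)$, Lemma 1 bounds the expected cost of a run by $\tilde O(\sum_j4^{J-j}\Gamma_j)=\tilde O(\Gamma_\ell)$. Since $K\ge2$, a run uses $O(J^42^{KJ})$ records in expectation. Set the two caps at 20 times these bounds, and let an aborted run return 0. The idealized run is aborted with probability at most $0.1$.

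By Lemma 4, the uncapped idealized run has bias at most $\delta/4$ and variance $O(4^{-J}/A_1)$. For large $A_1$, its error exceeds $\delta/2$ with probability at most $0.1$.

A real reading differs from its projection with probability at most $2e^{-\Lambda/2}$. The record cap does not depend on $\Lambda$. For a suitable $\Lambda=O(\log(1/\delta))$, the real and idealized capped runs therefore agree with probability at least $0.9$.

Each real run thus has error at most $\delta/2$ with probability at least $0.7$. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta^2/2$, so its MSE is at most $\delta^2$. This proves Proposition 2.

For the one-shot bound, take the $\tilde O(2^{K\ell})$ records that the algorithm can use and draw a target action for each. Buy all readings of both pairs of every such record in advance, at total cost $\tilde O(2^{K\ell}w_1^{(\ell)})$. Then run the algorithm on these data. ∎

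## Appendix C. Lower Bounds

### C.1 Reduction to Independent Items

A *type* is an opinion vector together with a reward law. A *type model* consists of two finitely supported laws on types, one for logged items and one for target items. The procedure receives $N$ independent items of each kind and sees the logged rewards. Annotations are $\mathcal N(\theta_k,\sigma_k^2)$. The value $\bar v$ is the mean target reward. The model is *admissible* if the reward variances are at most $\sigma_0^2$, $\mu$ is a 1-Lipschitz function of $\theta$, and $P_e\le6P_b$.

Suppose a procedure has MSE at most $\delta^2$ on all instances, and fix finitely many admissible models. Take $S$ equally likely contexts and actions $\{0,1\}$, with $\pi_e(1\mid s)=1$ and $\pi_b(1\mid s)=1/S$. Independently assign a logged type to each $(s,0)$ and a target type to each $(s,1)$. As $S\to\infty$, the following hold with probability tending to one:

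- the instance satisfies both assumptions with $\zeta=0$;
- its value is within $\delta$ of $\bar v$;
- the log contains no repeated context and no action 1.

Given the last event, the experiment is exactly the type model. By Markov's inequality, a large $S$ yields a procedure with $\Pr(|\hat v-\bar v|>5\delta)\le0.1$ in all the fixed models. It has the same budget, and it is one-shot if the original is.

Call two priors on these models *separated* if, with probability at least $0.95$ each, their values lie on opposite sides of a fixed interval longer than $10\delta$. Thresholding $\hat v$ tests separated priors with total error at most $0.3$. Their transcript laws must therefore satisfy
$$\mathrm{TV}\ge0.7,\qquad\text{and hence}\qquad\mathrm{KL}\ge1/2.\tag{6}$$

### C.2 The First Two Terms and Proposition 1(a)

Fix a source $k$, give all other sources the constant opinion $1/2$, and put $\gamma=12\delta$.

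*Sampling.* Let rewards be deterministic with $\mu=\theta_k$. First let $\theta_k$ be uniform on $\{0,1\}$ for logged items. For target items, let it be Bernoulli with mean $1/2$ or $1/2+\gamma$. Even if its type is revealed, a target item annotated by source $k$ contributes $O(\gamma^2)$ to the divergence. By (6), $\kappa=\Omega(c_k\delta^{-2})$.

Next, for $\sigma_k>0$, let $\theta_k$ be uniform on $\{1/2,1/2+\gamma\}$ for logged items. The two hypotheses put all target items at one or the other of these values. Each annotation from source $k$ contributes at most $\gamma^2/(2\sigma_k^2)$, so $\kappa=\Omega(c_k\sigma_k^2\delta^{-2})$. Together, these bounds give
$$\kappa=\Omega(4^\ell\bar w).\tag{7}$$

*Reward noise.* Suppose $\sigma_k>0$ and $\alpha:=\gamma/\sigma_0\le1/2$. Let $\theta_k=1/2+\gamma\xi$, where $\xi$ is a uniform sign for logged items and $\xi=1$ for target items. Under hypothesis 0, $\mu=1/2$. Under hypothesis 1, $\mu=\theta_k$. In both cases some source is unbiased everywhere. Rewards are $1/2+\sigma_0R$ with $R\in\{\pm1\}$, so the logged signs $R$ are uniform under both hypotheses.

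Only source-$k$ annotations of logged items contribute to the divergence. Given such an item's reward and past annotations, let $a_0$ and $a_1$ be the posterior means of $\xi$ under the two hypotheses. Bayes' rule gives
$$a_1=\frac{a_0+\alpha R}{1+\alpha Ra_0},\qquad\text{so}\qquad|a_1-a_0|\le2\alpha(1-a_0^2).$$
Let $\phi_\pm$ be the annotation densities for $\xi=\pm1$. Under hypothesis $i$, the next annotation has density $\frac12(\phi_++\phi_-)+\frac{a_i}2(\phi_+-\phi_-)$. Bounding KL by $\chi^2$, its contribution is at most
$$\frac{(a_1-a_0)^2}{1-|a_0|}\int\frac{(\phi_+-\phi_-)^2}{2(\phi_++\phi_-)}\le8\alpha^2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le\frac{8\alpha^2\gamma^2}{\sigma_k^2}.$$
The chain rule and (6) give $\kappa\ge c_k\sigma_0^2\sigma_k^2/(16\gamma^4)$. This proves Proposition 1(a).

Together with (7), it also gives $\kappa=\Omega(4^\ell\sigma_0^2w_1^{(\ell)})$. When $\sigma_0<24\delta$, that bound follows from (7) alone.

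### C.3 A Construction That Requires Many Nearby Pairs

Let $M=\lceil A_2\log(1/\delta)\rceil$ for a large constant $A_2$. From now on, $\gamma=200M^3\delta$ and $\rho=M^2\gamma$. For integers $|h|\le M$, put $\beta_h=4^{-M}\binom{2M}{M+h}$. Then $\beta_0\ge1/(2\sqrt M)$. The finite-difference identity gives
$$\sum_h(-1)^h\beta_hP(h^2)=0\qquad\text{for every polynomial }P\text{ of degree less than }M.\tag{8}$$
In particular, for each $\lambda\in[0,1]$,
$$\nu_\lambda(h)=\frac{\beta_h\mathbf 1\{h\ne0\}}{1-\beta_0}+\frac\lambda2(-1)^h\beta_h$$
is a probability law. For $h\ne0$, $\nu_\lambda(h)$ lies between $\frac12\nu_0(h)$ and $\frac32\nu_0(h)$.

Fix a source $k_*$ with coordinate vector $\mathbf e$. Fix $D\ge320M$ *centers* in $[1/4,3/4]^K$, pairwise at least $3\rho$ apart. The hypothesis is a sign $\omega$. For each center $z$, independently draw $H_z\sim\beta$ and set
$$\chi_z=\omega(-1)^{H_z},\qquad\lambda_z^\pm=\frac{H_z^2\,\mathbf 1\{\chi_z=\pm1\}}{M^2},\qquad\lambda_z^e=\frac{\mathbf 1\{H_z\ne0\}}{M^2}.$$
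These variables define a type model.

- A logged item has a uniform center $z$, an independent uniform sign $\chi$, and $h\sim\nu_{\lambda_z^\chi}$. Its opinion vector is $z+\chi\gamma h^2\mathbf e$.
- A target item has a uniform center $z$ and $h\sim\nu_{\lambda_z^e}$. Its opinion vector is $z+\gamma h^2\mathbf e$. We assign it the sign $\chi=1$.
- Rewards are deterministic. They equal $(1\pm\gamma)/2$ at $z\pm\gamma h^2\mathbf e$ for $h\ne0$, and $(1+\chi_z\gamma)/2$ at $z$.

A logged item can have $h=0$ only if $\chi=\chi_z$. Its reward is therefore always $(1+\chi\gamma)/2$ and reveals only $\chi$.

Distinct opinion vectors are at least $\gamma$ apart, so $\mu$ is 1-Lipschitz. The ratio $P_e/P_b$ is at most 2 at the centers and at most 6 elsewhere. The model is thus admissible, with value
$$\bar v=\frac{1+\gamma}2-\frac{\gamma\beta_0}{2M^2}\cdot\frac1D\sum_z\mathbf 1\{H_z\ne0,\ \chi_z=-1\}.$$
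Each indicator has mean $1/2$ if $\omega=1$, and mean $1/2-\beta_0$ if $\omega=-1$. By Chebyshev's inequality, their average is within $\beta_0/4$ of its mean with probability at least $0.95$. The priors are separated, because $\gamma\beta_0^2/(4M^2)\ge12.5\delta$.

Write $\sigma=\sigma_{k_*}$ and $n_*=\sigma^2/(M\rho^2)$. Call an item *heavy* if it receives more than $n_*$ annotations from source $k_*$, and *light* otherwise.

**Lemma 5 (Collisions are necessary).** Suppose that under each prior, with probability at least $0.95$, every center has fewer than $M$ heavy items. Then the transcript laws satisfy $\mathrm{TV}\le0.2$.

*Proof.* Append the centers of all $2N$ items to the final transcript. For an item $x$ with center $z$, let $G_x(y)$ be the likelihood of its source-$k_*$ annotations when their mean is $z_{k_*}+y$. If $\sigma=0$, use counting measure. Given $(\omega,H)$, the extended transcript has density equal to a factor free of $(\omega,H)$ times
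$$\prod_x(\psi_x+\lambda_x\Delta_x).$$
Here $\lambda_x$ is the appropriate one of $\lambda_z^+,\lambda_z^-,\lambda_z^e$, and
$$\psi_x=\sum_h\nu_0(h)G_x(\chi\gamma h^2),\qquad\Delta_x=\frac12\sum_h(-1)^h\beta_hG_x(\chi\gamma h^2).$$

*Light items.* An item with no source-$k_*$ annotation has $\Delta_x=0$. Suppose it has $1\le n\le n_*$ such annotations, and let $S_x$ be the sum of their deviations from $z_{k_*}$. The drift of this sum is at most $n_*\rho\le\sigma^2/\rho$. By the Gaussian maximal inequality, with probability at least $1-4Ne^{-M/2}$, every light item satisfies
$$|S_x|\le2\sigma^2/\rho.\tag{9}$$
We have
$$\frac{G_x(y)}{G_x(0)}=\exp\Big(\frac{yS_x}{\sigma^2}-\frac{ny^2}{2\sigma^2}\Big).$$
Under (9), the exponent has modulus at most 5 on the complex disk $|y|\le2\rho$. By Cauchy's estimates, the Taylor polynomial of degree $M-1$ approximates this ratio within $e^52^{1-M}$ on $[-\rho,\rho]$. Identity (8) gives $|\Delta_x|\le e^52^{-M}G_x(0)$, while $\psi_x\ge e^{-5}G_x(0)$. Hence $|\Delta_x|\le\eta\psi_x$ with $\eta=e^{10}2^{-M}$.

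*Heavy items.* The average over $H$ of the product over heavy items factorizes across centers. At a center with fewer than $M$ heavy items, expand the product into monomials in $\lambda_z^+,\lambda_z^-,\lambda_z^e$. A monomial containing both $\lambda_z^+$ and $\lambda_z^-$ vanishes. One containing neither does not involve $\omega$. Any other monomial is a constant multiple of
$$H_z^{2a}\big(1\pm\omega(-1)^{H_z}\big),\qquad1\le a<M.$$
By (8), its expectation does not depend on $\omega$.

Consider the event that (9) holds for all light items and no center has $M$ heavy items. It is determined by the extended transcript and has probability at least $0.9$. On it, the two mixture densities agree within a factor $((1+\eta)/(1-\eta))^{2N}$. This factor is at most $1.1$ for large $A_2$, because $N\le\delta^{-A}$. The claim follows. ∎

### C.4 The Search Term

Fix $i$, and let $e_k$ describe the top $i$ bits at depth $\ell$. Put $R_k=2^{e_k-\ell}/(4\sqrt M)$. Take as centers the product grid whose $k$-th coordinate ranges over
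$$1/2+3\rho t,\qquad t=0,\dots,\lceil R_k/(3\rho)\rceil-1.$$
Then $D=\tilde\Omega(2^i)$ and $D\le\delta^{-K}$.

If $D<320M$, then $2^i=\tilde O(1)$, and (7) already gives $\kappa=\tilde\Omega(2^iw_i^{(\ell)})$. Otherwise choose $k_*$ with $R_{k_*}>3\rho$, which forces $e_{k_*}\ge1$. All types satisfy $|\theta_k-1/2|\le2R_k$. A source with $e_k=0$ has constant opinion $1/2$, so its annotations can be regarded as private randomness.

For each source with $e_k\ge1$, put
$$t_k=\lfloor\sigma_k^24^{\ell-e_k}\rfloor\le\frac{\sigma_k^2}{16MR_k^2}.$$
An item's *preview* consists of its first $t_k$ annotations from each such source. The item is *opened* when the procedure buys an annotation beyond the preview from one of these sources. Opening an item through source $k$ costs at least
$$c_k(t_k+1)\ge\frac{w(k,\ell-e_k+1)}4\ge\frac{w_i^{(\ell)}}4.$$
Every heavy item is opened, because $t_{k_*}\le n_*$.

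Call a preview *regular* if, for each source in it, the deviations of its annotations from $1/2$ sum to at most $3\sigma_k^2/(8R_k)$ in absolute value. The drift of this sum is at most $\sigma_k^2/(8MR_k)$. Gaussian tails therefore make all previews regular with probability at least $1-4NKe^{-M/2}$.

For a regular preview, each source's log-likelihood ratio between any type and the constant opinion $1/2$ has modulus at most $3/4+1/(8M)\le1$. The center is uniform given the sign. Hence, given $(\omega,H)$, the sign and a regular preview, each center has posterior probability at most $e^{2K}/D$.

Suppose $\kappa\le Dw_i^{(\ell)}/4$, so that at most $D$ items are opened. Condition on $(\omega,H)$, the private randomness, all signs and previews, and the types and full annotation streams of the items opened so far. This determines the next item to be opened. By independence across items, the posterior bound still applies to it if its preview is regular.

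Successive conditioning and a union bound show that some center has $M$ opened items with regular previews with probability at most
$$D\binom DM\Big(\frac{e^{2K}}D\Big)^M\le\frac{De^{2KM}}{M!}=o(1).\tag{10}$$
Lemma 5 now contradicts (6). Thus $\kappa=\tilde\Omega(2^iw_i^{(\ell)})$ for every $i$. Together with C.2, this proves $\kappa_{\rm seq}=\tilde\Omega(\Gamma_\ell)$.

### C.5 One-Shot Procedures

Use the centers of C.4 with $i=K\ell$, so that $D=\tilde\Omega(2^{K\ell})$. Choose $k_*$ with $w(k_*,\ell)=w_1^{(\ell)}$. A heavy item costs at least
$$c_{k_*}\max\{1,n_*\}=\tilde\Omega(w_1^{(\ell)}).$$
If $\kappa\le Dc_{k_*}\max\{1,n_*\}$, at most $D$ items are heavy. A one-shot procedure makes an item heavy before seeing any of its annotations. At that moment the item's center is uniform, even given the past and the centers of earlier heavy items. So (10) applies, and Lemma 5 again contradicts (6). This proves $\kappa_{\rm one}=\tilde\Omega(2^{K\ell}w_1^{(\ell)})$ and completes the proof of Theorem 1. ∎

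If $2N\le D$, the same count applies to all items at once. In that case no budget suffices.

## Appendix D. Proof of Proposition 1(b)

For each of $n$ logged items, buy two independent vectors $g$ and $g'$. The $k$-th coordinate of each averages $\lceil1+\sigma_k^2\rceil$ annotations from source $k$. Let $\Sigma_{kk'}$ be the mean of $\varepsilon_k\varepsilon_{k'}$ under $d_0\times\pi_b$. The variable
$$g_kg'_{k'}-r(g_k+g'_{k'})$$
has variance bounded by an absolute constant. Its mean is $\Sigma_{kk'}-\mathbb E_b\mu^2$.

Use medians of means to estimate all these means within $\delta^2/(32C)$, with failure probability at most $\delta^2/4$. Let $\hat\alpha$ minimize the estimated quadratic form over the simplex. The term $\mathbb E_b\mu^2$ shifts this form by a constant there, and $\alpha^\top\Sigma\alpha=0$. Hence $\hat\alpha^\top\Sigma\hat\alpha\le\delta^2/(16C)$.

Since $\zeta=0$ and the supports are finite, $P_e\le CP_b$. Therefore
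$$\big|\mathbb E_e(\hat\alpha-\alpha)^\top\theta\big|\le\sqrt{C\,\hat\alpha^\top\Sigma\hat\alpha}\le\delta/4.$$
From $n$ target items annotated in the same way, estimate every coordinate of $\mathbb E_e\theta$ within $\delta/4$, again with failure probability at most $\delta^2/4$. Return the inner product of this estimate with $\hat\alpha$, clipped to $[0,1]$. Its MSE is at most $\delta^2/4+\delta^2/2\le\delta^2$. ∎
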